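# Extremes in High Dimensions: Minimax Rates for Score Matching without Restricted Eigenvalues

Claude

*Autonomous unpublished manuscript*

**Abstract.** Score matching makes Hüsler–Reiss models computable in high dimensions, but its known guarantee rests on unverified conditions on the sample. We apply score matching to the angular part of the exceedances and prove an oracle inequality that needs no such conditions. For a precision matrix with $d$ nodes, $s\gtrsim d$ edges, and operator norm at most $M\ge44$, we show that the minimax squared Frobenius error from $n$ exceedances has order $M^2\min\{d,\,s\log(ed^2/s)/n\}$. This holds at every sample size, with no bound on the condition number, the variogram, or the degrees. A convex estimator attains the rate, with $\log d$ as the logarithmic factor, whenever a local scale is bounded along the edges. The location parameter is harder to estimate: in a high-dimensional regime with maximal degree $D$, its minimax rate is $dD^2\log d/n$ rather than $dD\log d/n$.

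## 1 Introduction

Hüsler–Reiss models play the part in multivariate extremes that Gaussian models play elsewhere. The zeros of their precision matrix $\Theta$ encode extremal conditional independence (Engelke and Hitz, 2020; Hentschel et al., 2025), which makes sparsity a natural assumption. Gaussian theory does not transfer directly, however. The data live on a set with a boundary, and even a path graph gives a precision matrix whose condition number grows with the dimension.

Lederer and Oesting (2023) estimate $\Theta$ and a location vector $\mu$ by regularized score matching. For the $\ell_1$-penalty, their main result (Theorem 3) reads
$$\|\hat\mu-\mu\|_2^2+\|\hat\Theta-\Theta\|_F^2\lesssim\frac{(|\mathcal S_\mu|+|\mathcal S_\Theta|)\,r^2}{c_x^2\,n}.\tag{1}$$
Here $\mathcal S_\mu$ and $\mathcal S_\Theta$ are the supports of the parameters, $c_x$ is an assumed restricted eigenvalue of the sample, and the tuning parameter $r$ is assumed to dominate the noise. Three questions remain. (i) Neither $c_x$ nor the noise is bounded, so (1) does not yet give a rate. For some sparse models, no positive $c_x$ exists (Section 4). (ii) The resulting threshold for graph recovery carries a factor $\sqrt{d/n}$. (iii) There is no lower bound.

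The other main line of work starts from the empirical variogram. Engelke et al. (2021) prove its concentration and deduce graph recovery, and Wan and Zhou (2023) obtain entrywise bounds for an extremal graphical lasso. These results allow data from the domain of attraction with unknown margins. Their guarantees for the graph and for $\Theta$ need incoherence conditions and depend on global norms of the covariance. They also count only the exceedances of a single coordinate, which can be fewer than all exceedances by a factor approaching $d$.

This paper answers the three questions for data from the model, which is the setting of the finite-sample theory of Lederer and Oesting. We modify their objective by matching the score of the angle of each observation. The angle has no boundary, so no weight function is needed. Its density is a Gaussian density times a log-convex factor, and this controls both the curvature and the noise with numerical constants. We obtain:

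- an oracle inequality for a convex estimator, valid row by row once $n\gtrsim\log d$, with no restricted-eigenvalue or incoherence condition (Theorem 1);
- the minimax rate for $\Theta$ over sparse models with arbitrary variograms (Theorems 2 and 3);
- the minimax rate for $\mu$ in a high-dimensional regime, which shows that no estimator can satisfy (1) uniformly with $r^2/c_x^2$ of the customary order $\log d$ (Corollary 1 and Theorem 3).

To our knowledge, these are the first minimax rates for the parameters of sparse Hüsler–Reiss Pareto models.

**Outline.** Section 2 defines the estimators, and Section 3 states the theory. Section 4 gives examples, and Section 5 discusses what remains open. Auxiliary results and proofs are in Appendices A and B.

**Further related literature.** Score matching is due to Hyvärinen (2005) and was used for exceedances by de Fondeville and Davison (2018). Recent work on Hüsler–Reiss models refines the variogram estimator (Hentschel et al., 2026) and sparsifies fits under total positivity (Echave-Sustaeta Rodríguez et al., 2026). For Gaussian data, row-wise quadratic losses appear in Liu and Luo (2015), and minimax rates under bounded condition numbers in Cai et al. (2016). Misra et al. (2020) and Kelner et al. (2020) learn Gaussian graphs without condition-number bounds.

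Several of our tools are borrowed. The curvature argument combines the small-ball method with Maurey's sampling argument, as in Oliveira (2016) and Lecué and Mendelson (2017). That an upper curvature bound makes a score sub-Gaussian is known; see Altschuler and Chewi (2024). The lower bound for $\mu$ adapts the mixture method for sparse linear functionals (Collier et al., 2017; Cai and Guo, 2017).

**Notation.** Throughout, $d\ge3$. The symbols $\lesssim$, $\asymp$, and $O(\cdot)$ hide numerical constants only. The $j$th row of a matrix $A$, written as a column, is $A_j$, and $e_j$ is the $j$th unit vector. Logarithms and exponentials of vectors act componentwise. Bars denote sample means, and $\widehat{\operatorname{Var}}$ and $\widehat{\operatorname{Cov}}$ are sample variances and covariances with divisor $n$. We set
$$\ell(m):=m\log(ed/m),\qquad\ell(0):=0.$$
This function is increasing, concave, and subadditive on $[0,d]$. For $1\le m\le d$, it satisfies $\max\{m,\log d\}\le\ell(m)\le2m\log d$.

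## 2 Method

### 2.1 The Hüsler–Reiss Model

Fix a norm $\|\cdot\|$ that is monotone on $[0,\infty)^d$, such as any $\ell_p$-norm. Let $\Theta$ be symmetric and positive semi-definite with kernel $\operatorname{span}\{\mathbf 1\}$, and let $\mu\in\mathbb R^d$ satisfy $\alpha:=-\mathbf 1^\top\mu>0$. We observe independent $x_1,\dots,x_n$ with density proportional to
$$\Bigl(\prod_{j=1}^d\frac1{x_j}\Bigr)\exp\Bigl(\mu^\top\log x-\tfrac12(\log x)^\top\Theta\log x\Bigr),\qquad x\in(0,\infty)^d,\ \|x\|>1.\tag{2}$$
This is the generalized model of Lederer and Oesting (2023) in its integrable range; see also Ho and Dombry (2019). Write $\Sigma:=\Theta^+$ for the pseudoinverse and $\Gamma_{jk}:=(e_j-e_k)^\top\Sigma(e_j-e_k)$ for the variogram. The *standard* Hüsler–Reiss model is the case $\mu=-\frac12\Theta\operatorname{diag}(\Sigma)-\mathbf 1/d$, in which $\alpha=1$.

The graph of the model has an edge $\{j,k\}$ if $j\neq k$ and $\Theta_{jk}\ne0$. We write $D_j$ for the degree of node $j$ and $s$ for the number of edges. The graph is connected, so $D_j\ge1$. The *local scale* of a pair is
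$$\gamma_{jk}:=\Gamma_{jk}+\max_m\bigl((e_j-e_k)^\top\Sigma(\mu+\alpha e_m)\bigr)^2.$$
In the standard model, $\gamma_{jk}=\Gamma_{jk}+\frac14\max_m(\Gamma_{jm}-\Gamma_{km})^2$. If $\Gamma$ also satisfies the triangle inequality, then $\gamma_{jk}=\Gamma_{jk}+\Gamma_{jk}^2/4$.

### 2.2 Removing the Boundary

Put $y:=\log x$ and $\varphi(y):=\log\|e^y\|$. The *angle* of $y$ is its class in $\mathbb R^d/\operatorname{span}\{\mathbf 1\}$.

**Lemma 1 (Radius and angle).** *The function $\varphi$ is convex and $1$-Lipschitz for the sup-norm. Its gradient $g:=\nabla\varphi$ exists almost everywhere, depends only on the angle, and lies in the probability simplex. Under (2), $\varphi(y)$ is exponential with rate $\alpha$ and independent of the angle. The angle has a Lebesgue density on the whole quotient space, proportional to*
$$h(y):=\exp\bigl(\mu^\top y+\alpha\varphi(y)-\tfrac12y^\top\Theta y\bigr).$$

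The independence is a standard property of Pareto models. What matters here is that $\varphi$ is known and convex. For the sup-norm, $g(y)$ is the unit vector of the largest coordinate. Where $\varphi$ is not differentiable, we let $g$ be a fixed measurable choice of subgradient.

### 2.3 Score-Matching Estimators

The negative score of the angle is
$$\varepsilon(y):=-\nabla\log h(y)=\Theta y-\mu-\alpha g(y).$$
Let $y_i:=\log x_i$, and estimate $\alpha$ by $\hat\alpha:=n/\sum_i\varphi(y_i)$. For $b\in\mathbb R$ and $\theta\perp\mathbf 1$, define
$$O_j(b,\theta):=\frac1{2n}\sum_{i=1}^n\bigl(\theta^\top y_i-b-\hat\alpha g_j(y_i)\bigr)^2-\theta_j.$$
With $\alpha$ in place of $\hat\alpha$, the expectation of $O_j$ is half the mean squared error in the $j$th score, up to an additive constant. This follows from Lemma 2(a) below.

Given $M>0$, let $\mathcal K:=\{\theta\perp\mathbf 1:\|\theta\|_2\le M\}$. Our penalty is
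$$\mathfrak p_j(\theta):=\sum_{k\ne j}w_{jk}|\theta_k|,\qquad w_{jk}:=\Bigl(\frac1n\sum_{i=1}^n(y_{ij}-y_{ik})^2\Bigr)^{1/2}.$$

**Definition 1 (Convex estimator).** For $r>0$ and each $j$, let
$$(\hat\mu_j,\hat\Theta_j)\in\operatorname*{arg\,min}_{b\in\mathbb R,\ \theta\in\mathcal K}\bigl\{O_j(b,\theta)+r\,\mathfrak p_j(\theta)\bigr\}.$$

These are $d$ separate convex programs, and none involves a normalizing constant. To identify the minimax rate for arbitrary variograms, we also use a combinatorial version.

**Definition 2 (Subset estimator).** With a sufficiently large numerical constant $C_0$, let $\check\Theta_j$ be the $\theta$-component of a minimizer over $\mathbb R\times\mathcal K$ of
$$O_j(b,\theta)+\frac{C_0M}n\,\ell\bigl(\#\{k\ne j:\theta_k\ne0\}\bigr).$$

## 3 Statistical Theory

**Upper bounds.** Beyond model (2), we make one assumption, which concerns the choice of $M$.

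**Assumption 1 (Scale).** $M\ge\max\{\|\Theta\|_{\rm op},\alpha^2\}$.

**Theorem 1 (Oracle inequality).** *Let Assumption 1 hold, and let $t\ge\log d$, $n\ge C_0t$, and $r\ge C_0\sqrt{Mt/n}$. Put*
$$\lambda_{jk}:=Mr\sqrt{\gamma_{jk}},\qquad R_j:=\sum_{k\ne j}\min\{\lambda_{jk}^2,\ \lambda_{jk}|\Theta_{jk}|\}.$$
*With probability at least $1-e^{-t}$, simultaneously for all $j$,*
$$\|\hat\Theta_j-\Theta_j\|_2^2\lesssim\min\{M^2,R_j\},\qquad|\hat\mu_j-\mu_j|\lesssim r+\frac{R_j}{Mr}.$$
*The bound $\|\hat\Theta-\Theta\|_F^2\lesssim\sum_jR_j$ also holds if the sum of the $d$ objectives is minimized over symmetric, positive semi-definite matrices with rows in $\mathcal K$.*

Pairs that are not edges contribute nothing to $R_j$, however large their variogram. The theorem also covers approximate sparsity, and its sample-size condition does not involve the degrees. Since $M\gamma_{jk}\ge M\Gamma_{jk}\ge2$, the following is immediate.

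**Corollary 1 (Rates and sparsistency).** *In Theorem 1, take $r=C_0\sqrt{Mt/n}$, and let $K$ satisfy $M\gamma_{jk}\le K$ on all edges. With probability at least $1-e^{-t}$,*
$$\|\hat\Theta-\Theta\|_F^2\lesssim KM^2\,\frac{st}n,\qquad\|\hat\mu-\mu\|_2^2\lesssim K^2M\,\frac tn\sum_jD_j^2,$$
*and all entries of $\hat\Theta-\Theta$ are at most $\omega:=CM\sqrt{Kt\max_jD_j/n}$ in absolute value, where $C$ is numerical. If $|\Theta_{jk}|>2\omega$ on all edges, thresholding $|\hat\Theta_{jk}|$ at $\omega$ recovers the graph.*

For $\Theta$, the subset estimator removes the dependence on $K$.

**Theorem 2 (Arbitrary variograms).** *Let Assumption 1 hold. For all $n\ge1$ and $t\ge\log d$, with probability at least $1-e^{-t}$,*
$$\|\check\Theta_j-\Theta_j\|_2^2\lesssim M^2\min\Bigl\{1,\frac{\ell(D_j)+t}n\Bigr\}\quad\text{for all }j.$$
*In particular, with probability at least $1-1/d$,*
$$\|\check\Theta-\Theta\|_F^2\lesssim M^2\min\Bigl\{d,\ \frac{s\log(ed^2/s)}n\Bigr\}.\tag{3}$$

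**Lower bounds.** The rates cannot be improved, even among standard models, in which $\mu$ is a function of $\Theta$. Let $\mathcal M(D,M,K)$ be the class of standard models with degrees at most $D$, with $\|\Theta\|_{\rm op}\le M$, and with $M\gamma_{jk}\le K$ on all edges.

**Theorem 3 (Lower bounds).** *There are numerical constants $c_*,C_*>0$ such that the following holds for every monotone norm, $M\ge44$, $K\ge111$, and $C_*\le D\le d$. The infima range over all estimators.*

*(a) For all $n\ge1$,*
$$\inf_{\tilde\Theta}\sup_{\mathcal M(D,M,K)}\mathbb P\Bigl\{\|\tilde\Theta-\Theta\|_F^2\ge c_*M^2d\min\{1,\ell(D)/n\}\Bigr\}\ge\frac12.$$

*(b) If $D\le d^{1/9}$ and $n\ge C_*D^6\log^3d$, then*
$$\inf_{\tilde\mu}\sup_{\mathcal M(D,M,K)}\mathbb P\Bigl\{\|\tilde\mu-\mu\|_2^2\ge c_*\frac{dD^2\log d}n\Bigr\}\ge\frac12.$$

Taking $D=\lfloor2s/d\rfloor$ in (a) shows that (3) is the minimax rate over models that satisfy Assumption 1 and have at most $s$ edges. This holds for all $n$ and all $C_*d\le s\le\binom d2$. The convex estimator is rate-optimal for $\Theta$ on $\mathcal M(D,M,K)$ when $K$ is bounded and $D\le d^{1-\epsilon}$ for a fixed $\epsilon>0$.

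For fixed $M$ and $K$ in the regime of (b), Corollary 1 and Theorem 3 also determine the minimax rate for the loss in (1):
$$\|\hat\mu-\mu\|_2^2+\|\hat\Theta-\Theta\|_F^2\quad\text{has minimax order}\quad\frac{dD^2\log d}n,$$
and the convex estimator attains it. On this class, $|\mathcal S_\mu|+|\mathcal S_\Theta|\le d(D+2)$. Counting nonzero parameters therefore understates the error by a factor of order $D$.

**Approximate models.** Exceedances over a finite threshold follow (2) only approximately. The median device of Hsu and Sabato (2016) transfers our guarantee to this case.

**Corollary 2 (Approximate models).** *Let the data be independent with law $P'$ on the domain of (2). Suppose that $\int(\sqrt{dP'}-\sqrt{dP})^2\le H^2$ for a model $P$ as in Corollary 1. Split the data into $G\ge100nH^2$ groups of size $\lfloor n/G\rfloor\ge C_0\log(10d)$, and compute the estimator of Corollary 1 on each group with $t=\log(10d)$. Among these estimates, let $\tilde\Theta$ be the center of the smallest Frobenius ball that contains more than half of them. With probability at least $1-e^{-G/6}$,*
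$$\|\tilde\Theta-\Theta\|_F^2\lesssim KM^2\,\frac{sG\log d}n.$$

At a fixed confidence level, $1/n$ is thus replaced by $1/n+H^2$.

## 4 Examples

**Brownian variogram.** The simulations of Lederer and Oesting use the standard model with $\Gamma_{jk}=|j-k|/\sqrt d$. Here $\Theta$ is $\sqrt d$ times the Laplacian of a path. Its condition number on $\mathbf 1^\perp$ has order $d^2$, and the variogram is unbounded in $d$. Nevertheless, we can take $M=4\sqrt d$ and $K=5$. Corollary 1 gives
$$\|\hat\Theta-\Theta\|_F^2\big/\|\Theta\|_F^2\lesssim\frac{\log d}n,$$
and it gives exact graph recovery from $n\asymp\log d$ exceedances in total.

**Failure of the restricted eigenvalue.** Suppose that the graph contains a clique on $n+2$ nodes. For every sample, some $v\ne0$ supported on the clique is orthogonal to $\mathbf 1,y_1,\dots,y_n$. The direction $(\Delta_\mu,\Delta_\Theta)=(0,vv^\top)$ is supported on $\mathcal S_\Theta$ and has zero empirical curvature. Hence the restricted-eigenvalue assumption behind (1) fails. Now take the standard model whose precision matrix is the Laplacian of a unit-weight path plus that of such a clique with weights $1/(n+2)$. Then $M$ and $K$ can be taken bounded, and for $\log d\lesssim n\le\sqrt d$, Corollary 1 still gives relative squared error $O(\log d/n)$.

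**Total positivity.** Consider a standard model with $\Theta_{jk}\le0$ for all $j\ne k$. Then $\Gamma$ is the effective-resistance metric, and Foster's identity gives $\sum_{j<k}|\Theta_{jk}|\Gamma_{jk}=d-1$. Since $\Gamma_{jk}\ge2/M$ and $M\ge1$, we have $\sqrt{\gamma_{jk}}\le2\sqrt M\,\Gamma_{jk}$. Theorem 1 therefore yields $\|\hat\Theta-\Theta\|_F^2\lesssim M^2d\sqrt{\log d/n}$ with no sparsity assumption.

## 5 Discussion

Passing to the angle replaces the sample conditions behind (1) by a single bound on the scale, and it leads to optimal rates. Our results concern this modified objective; we make no optimality claim for the weighted objective of Lederer and Oesting.

Three problems remain open. We do not know whether (3) can be attained in polynomial time without a bound on $K$. The range of $D$ and $n$ in Theorem 3(b) is probably not the largest possible. Finally, Corollary 2 needs known margins and a Hellinger approximation, so it does not cover the rank-based setting of Engelke et al. (2021).

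## Appendix A: Further Technical Results

### A.1 One-Dimensional Sections

Let $\mathcal F_j$ be the $\sigma$-field generated by the differences $y_k-y_l$ with $k,l\ne j$.

**Lemma 2 (Sections).** *Under (2), let $v\perp\mathbf 1$ be nonzero and $b,\lambda\in\mathbb R$.*

*(a) $\mathbb E[e^{\lambda\varepsilon_j}\mid\mathcal F_j]\le e^{\lambda^2\Theta_{jj}/2}$, $\ \mathbb E\varepsilon_j=0$, and $\mathbb E[\varepsilon_j(v^\top y-b)]=v_j$.*

*(b) The variable $v^\top y$ has a density bounded by $(2\pi v^\top\Sigma v)^{-1/2}$.*

*(c) The sub-Gaussian norm of $y_j-y_k$ is $O(\sqrt{\gamma_{jk}})$.*

### A.2 Curvature and Noise

Minimizing over $b$ turns $O_j$ into $O_j^\circ(\theta):=\frac12\widehat{\operatorname{Var}}(\theta^\top y-\hat\alpha g_j)-\theta_j$. For $\delta\perp\mathbf 1$,
$$O_j^\circ(\Theta_j+\delta)-O_j^\circ(\Theta_j)=\tfrac12Q(\delta)+N_j(\delta),\tag{4}$$
where
$$Q(\delta):=\widehat{\operatorname{Var}}(\delta^\top y),\qquad N_j(\delta):=\widehat{\operatorname{Cov}}\bigl(\delta^\top y,\ \varepsilon_j-(\hat\alpha-\alpha)g_j\bigr)-\delta_j.$$
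For a nonempty set $T\subset\{1,\dots,d\}\setminus\{j\}$, let $\mathcal V_{j,T}:=\operatorname{span}\{e_k-e_j:k\in T\}$.

**Lemma 3 (Sparse directions).** *There are numerical constants $c_1,C_1>0$ with the following property. Under Assumption 1 and $\log d\le t\le c_1n/2$, with probability at least $1-e^{-t}$, we have for all $j\ne k$*
$$\hat\alpha\le2\alpha,\qquad|\hat\alpha-\alpha|+|\bar\varepsilon_j|\le C_1\sqrt{Mt/n},\qquad w_{jk}^2\le C_1\gamma_{jk},\tag{5}$$
*and, for all $j$ and $T$ with $\ell(|T|)\le c_1n$ and all $\delta\in\mathcal V_{j,T}$,*
$$\|\delta\|_2^2/M\le\delta^\top\Sigma\delta\le32\,Q(\delta),\tag{6}$$
$$|N_j(\delta)|\le C_1\sqrt{M\,(\ell(|T|)+t)\,Q(\delta)/n}.\tag{7}$$

**Lemma 4 (All directions).** *Under the conditions of Theorem 1 and on the event of Lemma 3, all $j$ and all $\delta\perp\mathbf 1$ with $\|\delta\|_2\le2M$ satisfy*
$$|N_j(\delta)|\le\tfrac r2\,\mathfrak p_j(\delta),\qquad\|\delta\|_2^2\le32M\bigl(Q(\delta)+r\,\mathfrak p_j(\delta)\bigr).$$

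The second inequality replaces the restricted eigenvalue. Its remainder is linear in the penalty, so the penalty can absorb it at every sparsity level.

### A.3 Tilted Gaussian Distributions

The lower bounds use an elementary case of the stability of Poincaré inequalities under Lipschitz perturbations (Aida and Shigekawa, 1994).

**Lemma 5 (Tilted Gaussians).** *Let $\psi$ be Lipschitz with $\|\nabla\psi\|_1\le1/2$, and let $B$ be symmetric with $\|B\|_{\rm op}\le1/2$. Let $V$ have density*
$$\exp\bigl(\psi(v)+\eta^\top v-\tfrac12v^\top(I+B)v-\Psi(\eta,B)\bigr),\tag{8}$$
*where $\Psi$ is the log-normalizer, and put $\zeta:=BV-\eta-\nabla\psi(V)$. For polynomials $f$ and polynomial vector fields $F$,*
$$\operatorname{Var}f(V)\le6\,\mathbb E\|\nabla f(V)\|_2^2,\qquad\mathbb E[(V+\zeta)^\top F(V)]=\mathbb E\operatorname{div}F(V).$$
*In particular, $\operatorname{Cov}(V)\preceq6I$ and $(I+B)\,\mathbb EV=\eta+\mathbb E\nabla\psi(V)$.*

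## Appendix B: Proofs

### B.1 Proof of Lemma 1

The function $\varphi$ is monotone and satisfies $\varphi(y+c\mathbf 1)=\varphi(y)+c$. Hence
$$\varphi(y+a)-\varphi(y)\le\max_ma_m.\tag{9}$$
These facts give the Lipschitz property and the claims about $g$. If $\varphi(y)=\varphi(y')=0$ and $\lambda\in[0,1]$, then $e^{\lambda y+(1-\lambda)y'}\le\lambda e^y+(1-\lambda)e^{y'}$ implies $\varphi(\lambda y+(1-\lambda)y')\le0$. Shifting along $\mathbf 1$ gives convexity.

The density of $y$ is proportional to $h(y)e^{-\alpha\varphi(y)}$ on $\{\varphi>0\}$, and $h$ is invariant under shifts along $\mathbf 1$. Change variables first to $z=y-y_1\mathbf 1$ and $y_1$, and then from $y_1$ to $\varphi(y)=y_1+\varphi(z)$. Both steps preserve Lebesgue measure, and the density factorizes as claimed. ∎

### B.2 Proof of Lemma 2

Fix $a\notin\operatorname{span}\{\mathbf 1\}$, and put $\sigma^{-2}:=a^\top\Theta a$. Conditionally on $y$ modulo $\operatorname{span}\{\mathbf 1,a\}$, the angle ranges over a line $z+ua$, and $u$ has density $f(u)\propto h(z+ua)$. The function $\log f(u)+u^2/(2\sigma^2)$ is convex and Lipschitz. With $S:=-f'/f$, convexity gives, for almost all $u$ and all $\lambda$,
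$$f(u-\lambda)\ge f(u)\exp\bigl(\lambda S(u)-\lambda^2/(2\sigma^2)\bigr).$$
Integrating over $u$ yields $\int e^{\lambda S}f\le e^{\lambda^2/(2\sigma^2)}$. Integrating over $\lambda$ yields $1\ge f(u)\sigma\sqrt{2\pi}$.

For (a), take $a=e_j$, so that $S=\varepsilon_j$. The two identities follow by integration by parts, because $f$ has Gaussian tails.

For (b), take $a=\Sigma v/(v^\top\Sigma v)$. Then $\sigma^2=v^\top\Sigma v$ and $v^\top y=v^\top z+u$. The bound on the conditional densities passes to the marginal density.

For (c), let $v=e_j-e_k$, and substitute $y\mapsto y+\lambda\Sigma v$ in the integral of $e^{\lambda v^\top y}h(y)$ over the quotient space. By (9),
$$\mathbb Ee^{\lambda v^\top y}=e^{\lambda v^\top\Sigma\mu+\lambda^2\Gamma_{jk}/2}\,\mathbb Ee^{\alpha(\varphi(y+\lambda\Sigma v)-\varphi(y))}\le e^{|\lambda|\sqrt{\gamma_{jk}}+\lambda^2\gamma_{jk}/2}.$$
Thus $\mathbb P\{|v^\top y|>(1+u)\sqrt{\gamma_{jk}}\}\le2e^{-u^2/2}$ for $u\ge0$. ∎

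### B.3 Proof of Lemma 3

We use three standard facts; see Vershynin (2018). Each holds with probability at least $1-e^{-u}$, where $u\ge1$.

- *Bernstein's inequality.* For $u\le n$, a mean of $n$ i.i.d. variables with sub-exponential norm at most $L$ is within $O(L\sqrt{u/n})$ of its expectation.
- *The VC inequality.* On a class of sets of VC dimension $m$, empirical and true probabilities differ by $O(\sqrt{(m+u)/n})$.
- *Projections.* If $\mathbb Ee^{a^\top Z}\le e^{L\|a\|_2^2/2}$ for all $a$, then the projection of $Z$ on a fixed $m$-dimensional subspace has squared norm $O(L(m+u))$.

*Step 1: scalar statistics.* Put $\xi_j:=\Theta_j^\top y-\mu_j=\varepsilon_j+\alpha g_j$. By Lemma 2 and $0\le g_j\le1$, the sub-Gaussian norms of $\varepsilon_j$ and $\xi_j$ are $O(\sqrt{\Theta_{jj}})$ and $O(\sqrt M)$. Moreover, $\mathbb E\xi_j\varepsilon_j=\Theta_{jj}$. By Lemma 1, $\alpha/\hat\alpha$ is a mean of standard exponential variables.

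Apply Bernstein's inequality with $u\asymp t$ to these exponentials and to $\varepsilon_j$, $\xi_j^2$, $\xi_j\varepsilon_j$, and $(y_j-y_k)^2$. For small $c_1$, a union bound shows that, with probability at least $1-e^{-t}/2$, (5) holds and
$$Q(\Theta_j)\lesssim M,\qquad|\widehat{\operatorname{Cov}}(\xi_j,\varepsilon_j)-\Theta_{jj}|\lesssim\sqrt{M\Theta_{jj}t/n}\quad\text{for all }j.\tag{10}$$

In the next two steps, fix $(j,T)$ and set $u:=3\ell(|T|)+3t$. There are at most $e^{2\ell(m)}$ pairs with $|T|=m$. Hence the sum of $e^{-u}$ over all pairs is at most $e^{-3t}\sum_{m\ge1}e^{-m}\le e^{-t}/9$, and union bounds in both steps are affordable.

*Step 2: curvature.* The slabs $\{y:|\delta^\top y-b|\le c\}$, with $\delta\in\mathcal V_{j,T}$ and $b,c\in\mathbb R$, have VC dimension $O(|T|)$. For small $c_1$, with probability at least $1-e^{-u}$, their empirical and true probabilities differ by at most $1/4$.

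For $\delta\neq0$ and $c=\frac14\sqrt{\delta^\top\Sigma\delta}$, the true probability is below $1/4$ for every $b$, by Lemma 2(b). Taking $b=\delta^\top\bar y$, we find that at least half of the observations lie outside the slab. Thus $Q(\delta)\ge\delta^\top\Sigma\delta/32$. The other inequality in (6) follows from $\|\Theta\|_{\rm op}\le M$.

*Step 3: noise.* Decompose $\delta=(\delta_j/\Theta_{jj})\Theta_j+v$. Then $v\perp\mathbf 1$ and $v_j=0$, so $v^\top y$ is $\mathcal F_j$-measurable. Condition on $\mathcal F_j$ for all $n$ observations. As $\delta$ varies in $\mathcal V_{j,T}$, the vectors $(v^\top(y_i-\bar y))_{i\le n}$ then form a fixed subspace of dimension at most $|T|$. By Lemma 2(a) and the projection bound, with probability at least $1-e^{-u}$, uniformly in $\delta$,
$$|\widehat{\operatorname{Cov}}(v^\top y,\varepsilon_j)|\lesssim\sqrt{\Theta_{jj}\,u\,Q(v)/n}.$$
By (10), $\sqrt{Q(v)}\lesssim\sqrt{Q(\delta)}+|\delta_j|\sqrt M/\Theta_{jj}$. Using (10) also for the component along $\Theta_j$, we get
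$$|\widehat{\operatorname{Cov}}(\delta^\top y,\varepsilon_j)-\delta_j|\lesssim\sqrt{\frac{Mu}n}\Bigl(\sqrt{Q(\delta)}+\frac{|\delta_j|}{\sqrt{\Theta_{jj}}}\Bigr).$$
Cauchy–Schwarz and (6) give
$$\delta_j^2=(\Theta_j^\top\Sigma\delta)^2\le\Theta_{jj}\,\delta^\top\Sigma\delta\le32\,\Theta_{jj}Q(\delta).$$
The remaining term of $N_j(\delta)$ is at most $|\hat\alpha-\alpha|\sqrt{Q(\delta)}$ in absolute value. With (5), this proves (7). ∎

### B.4 Proof of Lemma 4

Write $\delta=\sum_{k\ne j}\delta_k(e_k-e_j)$, and note that $Q(e_k-e_j)\le w_{jk}^2$. Since $\ell(1)\le2t\le c_1n$, inequality (7) gives $|N_j(e_k-e_j)|\le rw_{jk}/2$ for large $C_0$. The first claim follows by linearity.

For the second claim, let $\delta\ne0$, $p:=\mathfrak p_j(\delta)$, and $m:=\lfloor c_1n/(2t)\rfloor\ge1$. The weights are positive by (6). Let $Z$ equal $p\operatorname{sign}(\delta_k)(e_k-e_j)/w_{jk}$ with probability $w_{jk}|\delta_k|/p$, and let $\delta'$ be the average of $m$ independent copies of $Z$. Then $\mathbb E\delta'=\delta$ and $Q(Z)\le p^2$, so $\mathbb EQ(\delta')\le Q(\delta)+p^2/m$.

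Every realization of $\delta'$ lies in some $\mathcal V_{j,T}$ with $\ell(|T|)\le2mt\le c_1n$. By Jensen's inequality, (6), and $M/m\le r^2$,
$$\|\delta\|_2^2\le\mathbb E\|\delta'\|_2^2\le32MQ(\delta)+32r^2p^2.$$
This proves the claim if $rp\le M$. Otherwise, $\|\delta\|_2^2\le4M^2\le4Mrp$. ∎

### B.5 Proof of Lemma 5

The law (8) is proportional to $e^\psi$ times a Gaussian law with covariance at most $2I$. Choose $c$ such that $(f-c)e^{\psi/2}$ has mean zero under that Gaussian law. The Gaussian Poincaré inequality gives
$$\mathbb E(f-c)^2\le2\,\mathbb E\|\nabla f+\tfrac12(f-c)\nabla\psi\|_2^2\le4\,\mathbb E\|\nabla f\|_2^2+\tfrac14\mathbb E(f-c)^2,$$
with expectations under (8). This proves the variance bound. The identity is integration by parts, because $V+\zeta$ is the negative score of (8). ∎

### B.6 Proof of Theorem 1

Work on the event of Lemma 3. Fix $j$, and put
$$\delta:=\hat\Theta_j-\Theta_j,\qquad U:=Q(\delta)+r\,\mathfrak p_j(\delta),\qquad T:=\{k\ne j:|\Theta_{jk}|>\lambda_{jk}\}.$$
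Both $\hat\Theta_j$ and $\Theta_j$ lie in $\mathcal K$, so $\|\delta\|_2\le2M$. Optimality, (4), and Lemma 4 give
$$\tfrac12Q(\delta)\le\tfrac r2\,\mathfrak p_j(\delta)+r\bigl(\mathfrak p_j(\Theta_j)-\mathfrak p_j(\Theta_j+\delta)\bigr).$$
By the triangle inequality,
$$\mathfrak p_j(\Theta_j)-\mathfrak p_j(\Theta_j+\delta)\le-\mathfrak p_j(\delta)+2\sum_{k\in T}w_{jk}|\delta_k|+2\sum_{k\notin T\cup\{j\}}w_{jk}|\Theta_{jk}|.$$
Hence
$$U\le4r\sum_{k\in T}w_{jk}|\delta_k|+4r\sum_{k\notin T\cup\{j\}}w_{jk}|\Theta_{jk}|.\tag{11}$$
Lemma 4 states that $\|\delta\|_2^2\le32MU$. By Cauchy–Schwarz, the first term on the right of (11) is therefore at most $U/2+256Mr^2\sum_{k\in T}w_{jk}^2$. With (5), we obtain $U\lesssim R_j/M$. Consequently,
$$\|\delta\|_2^2\lesssim R_j,\qquad\mathfrak p_j(\delta)\lesssim R_j/(Mr).$$

The optimal intercept is $\hat\mu_j=\hat\Theta_j^\top\bar y-\hat\alpha\bar g_j$, so
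$$\hat\mu_j-\mu_j=\delta^\top\bar y+\bar\varepsilon_j-(\hat\alpha-\alpha)\bar g_j.$$
Here $|\delta^\top\bar y|\le\sum_{k\ne j}|\delta_k||\bar y_k-\bar y_j|\le\mathfrak p_j(\delta)$, and the other two terms are $O(r)$ by (5).

For the joint minimizer, $\Theta$ is feasible, so (11) holds after summation over $j$. Lemma 4 still applies to each row, and the same absorption gives the Frobenius bound. ∎

### B.7 Proof of Theorem 2

Put $\delta:=\check\Theta_j-\Theta_j$. Since $\|\delta\|_2\le2M$, we only need to treat rows with $\ell(D_j)+t\le c_1n/2$. If there is such a row, Lemma 3 applies, and we work on its event.

Let $m$ be the number of nonzero off-diagonal entries of $\check\Theta_j$. We have $O_j^\circ(\check\Theta_j)\ge-M$ and $O_j^\circ(0)\le\hat\alpha^2/8\le M/2$. Comparison with $\theta=0$ thus gives $\ell(m)\le3n/(2C_0)\le c_1n/2$. It follows that $\delta\in\mathcal V_{j,T}$ for a set with $\ell(|T|)\le\ell(m)+\ell(D_j)\le c_1n$.

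Now compare with $\theta=\Theta_j$. By (4) and (7),
$$\tfrac12Q(\delta)\le\tfrac14Q(\delta)+\frac{C_1^2M}n\bigl(\ell(m)+\ell(D_j)+t\bigr)+\frac{C_0M}n\bigl(\ell(D_j)-\ell(m)\bigr).$$
For $C_0\ge C_1^2$, this gives $Q(\delta)\lesssim M(\ell(D_j)+t)/n$, and (6) proves the row bound.

For (3), take $t=\log d\le\ell(D_j)$, and use concavity in the form $\sum_j\ell(D_j)\le d\,\ell(2s/d)$. ∎

### B.8 Proof of Theorem 3

We use three known results.

- *Expanders* (Friedman, 2008). For every sufficiently large number of nodes, there is a $4$-regular graph whose Laplacian has second-smallest eigenvalue at least $1/2$.
- *Signings* (Marcus et al., 2015, Theorem 5.3). The biadjacency matrix of every $\kappa$-regular bipartite graph has a signing with operator norm at most $2\sqrt\kappa$.
- *Fano's inequality.* If $J\ge16$ distributions each have Kullback–Leibler divergence at most $\frac14\log J$ from a common reference distribution, every test among them has average error at least $1/2$.

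*Step 1: a family of standard models.* Put
$$\kappa:=\min\{\lfloor(D-5)/2\rfloor,\lfloor d/512\rfloor\},\qquad q:=\lfloor d/(4\kappa)\rfloor\ge128,\qquad\tau:=M/11\ge4.$$
Then $\kappa\asymp D$, $\kappa q\asymp d$, and $\log q\asymp\log(ed/D)$. Call $2\kappa q\le d/2$ of the nodes *leaves* and the others *hubs*. Attach each leaf $l$ to its own hub $l^\circ$, and write $u_l:=y_l-y_{l^\circ}$. Let $L$ be the Laplacian of an expander on the hubs.

Let $\mathcal P$ be the set of $\kappa q\times\kappa q$ matrices made of $\kappa^2$ blocks, each a $q\times q$ permutation matrix. Let $A$ be $a>0$ times a signing of an element of $\mathcal P$, and suppose that
$$B:=\begin{pmatrix}0&A\\A^\top&0\end{pmatrix}\quad\text{satisfies}\quad\|B\|_{\rm op}\le1/4.$$
Consider the standard model defined by
$$y^\top\Theta y=\tau\bigl(y_{\rm hub}^\top Ly_{\rm hub}+u^\top(I+B)u\bigr).$$
The kernel of $\Theta$ is $\operatorname{span}\{\mathbf 1\}$, its degrees are at most $5+2\kappa\le D$, and $\|\Theta\|_{\rm op}\le\tau(8+5/2)\le M$. Its leaf block is $\tau(I+B)$. All variogram entries are at most $(4+8/3)/\tau\le77/M$, so $M\gamma_{jk}\le111$. The model therefore belongs to $\mathcal M(D,M,K)$.

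*Step 2: reduction to Lemma 5.* Fix a hub $o$, and represent the angle by $z=y-y_o\mathbf 1$. By Lemma 1, its density is proportional to $e^{\varphi(z)}$ times the Gaussian density with variogram $\Gamma$ and means $-\Gamma_{jo}/2$. Under this Gaussian law, $z_{\rm hub}$ and $u$ are independent, and the law of $z_{\rm hub}$ does not depend on $B$. Moreover, $\operatorname{Cov}(u)=(I+B)^{-1}/\tau$ and $\mathbb Eu_l=-\operatorname{Var}(u_l)/2$.

Let $\rho:=\operatorname{diag}((I+B)^{-1})-\mathbf 1$. Since $(I+B)^{-1}=I-B+B(I+B)^{-1}B$ and $B$ has zero diagonal, $0\le\rho_l\le\frac43\kappa a^2$. Reading off the linear term of the Gaussian exponent gives
$$\mu_{\rm leaf}=-\tfrac12(I+B)(\mathbf 1+\rho).\tag{12}$$

Likelihood ratios between these models depend on an observation only through $V:=\sqrt\tau\,u+\mathbf 1/(2\sqrt\tau)$. Integrating out the hubs shows that $V$ has density (8) with
$$\eta=-\frac{(I+B)\rho}{2\sqrt\tau},\qquad\psi(v)=\log\mathbb E_{z_{\rm hub}}e^{\varphi(z)}.$$
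Here the expectation is under the Gaussian law of $z_{\rm hub}$, with $V=v$ held fixed. The function $\psi$ does not depend on $B$. It is $\tau^{-1/2}$-Lipschitz for the sup-norm, so $\|\nabla\psi\|_1\le1/2$.

We may thus compute all divergences within the exponential family (8). Write $P_\vartheta$ for its member with $\vartheta=(\eta,B)$, and put $T_\vartheta:=\eta^\top V-\frac12V^\top BV$.

*Step 3: proof of (a).* Each element of $\mathcal P$ has $N:=\kappa^2q\asymp dD$ ones. A uniform permutation matrix contains $m$ prescribed positions with probability at most $(q-m)!/q!\le(e/q)^m$. Hence a uniform element of $\mathcal P$ shares at least $N/2$ ones with a fixed element with probability at most $2^N(e/q)^{N/2}\le q^{-N/4}$. Greedy selection gives at least $q^{N/4}$ elements that differ pairwise in at least $N$ positions.

Sign each of them by the signing theorem, and take
$$a^2:=c\min\{1/\kappa,\ (\log q)/n\}$$
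with a small numerical $c\le1/64$. Then $\|B\|_{\rm op}\le1/4$, and the precision matrices have pairwise squared Frobenius distance at least $2\tau^2a^2N$.

We have $\|B\|_F^2=2a^2N$ and $\|\eta\|_2^2\lesssim d\kappa^2a^4\lesssim a^2N$. For $\lambda\in[0,1]$, Lemma 5 gives $\|\mathbb E_{\lambda\vartheta}V\|_2\lesssim1+\|\eta\|_2$, and therefore
$$\operatorname{Var}_{\lambda\vartheta}T_\vartheta\le6\,\mathbb E_{\lambda\vartheta}\|\eta-BV\|_2^2\lesssim\|\eta\|_2^2+\|B\|_F^2\lesssim a^2N.$$
It follows that
$$n\operatorname{KL}(P_\vartheta\|P_0)=n\int_0^1\lambda\operatorname{Var}_{\lambda\vartheta}T_\vartheta\,d\lambda\lesssim cN\log q.$$
For small $c$, Fano's inequality applies. Since $\tau^2a^2N\asymp M^2d\min\{1,\ell(D)/n\}$, part (a) follows.

*Step 4: the hypotheses for (b).* Now let $a^2:=\log d/(2n)$ and $\beta:=a\kappa$. For large $C_*$, we have $\beta\le1/8$. Given $\sigma\in\{\pm1\}^{\kappa q}$, take $A=a\operatorname{diag}(\sigma)\Pi$ with $\Pi$ uniform on $\mathcal P$. Let $\bar P_\sigma$ be the resulting mixture of the $n$-fold product laws.

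The absolute row sums of $B$ equal $\beta$, so $\|B\|_{\rm op}\le\beta$ and $\|\eta\|_\infty\le\beta^2$. By (12), for each of the first $\kappa q$ leaves,
$$\bigl|\mu_l+\tfrac12+\tfrac12\beta\sigma_l\bigr|\le\kappa a^2\le\beta/4.$$
By the Varshamov–Gilbert bound, there are at least $e^{\kappa q/8}$ sign vectors with pairwise Hamming distance at least $\kappa q/4$. Any two models belonging to different such vectors satisfy
$$\|\mu-\mu'\|_2^2\ge\kappa q\beta^2/16\asymp dD^2\log d/n.$$
By Fano's inequality, it remains to show that $\operatorname{KL}(\bar P_\sigma\|P_0^n)/d$ is below a sufficiently small numerical constant.

*Step 5: a covariance expansion.* Let $\vartheta$ and $\vartheta'$ correspond to $\Pi$ and $\Pi'$ with the same $\sigma$. We claim that under $(\eta_*,B_*):=\lambda\vartheta+\lambda'\vartheta'$, uniformly in $\lambda,\lambda'\in[0,1]$,
$$\operatorname{Cov}(T_\vartheta,T_{\vartheta'})=\tfrac12\operatorname{tr}(BB')+O(\beta^3d+\beta^2d^{3/4}).\tag{13}$$

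The absolute row sums of $B_*$ are at most $1/4$, so Lemma 5 gives $\|\mathbb EV\|_\infty\lesssim1$. The variance bound, applied to $V_l$ and then to $V_l^2$, gives $\mathbb EV_l^4\lesssim1$. Hence, with $\zeta=B_*V-\eta_*-\nabla\psi(V)$,
$$\mathbb E\|V\|_2^2\lesssim d,\qquad\mathbb E\|V\|_\infty^2\lesssim\sqrt d,\qquad\mathbb E\|\zeta\|_2^2\lesssim\beta^2d+1.$$

Let $F:=\eta-\frac12BV$. Then $V^\top F=T_\vartheta$ and $\operatorname{div}F=0$. The identity of Lemma 5, applied to the field $(T_{\vartheta'}-\mathbb ET_{\vartheta'})F$, yields
$$\operatorname{Cov}(T_\vartheta,T_{\vartheta'})=\mathbb E[F^\top(\eta'-B'V)]-\operatorname{Cov}(\zeta^\top F,T_{\vartheta'}).$$
The first term is $\frac12\mathbb E[V^\top BB'V]+O(\beta^3d)$. The same identity, applied to the field $BB'V$, gives
$$\mathbb E[V^\top BB'V]=\operatorname{tr}(BB')-\mathbb E[\zeta^\top BB'V]=\operatorname{tr}(BB')+O(\beta^3d+\beta^2\sqrt d).$$
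For the second term, the variance bound gives
$$\operatorname{Var}T_{\vartheta'}\lesssim\beta^2d,\qquad\operatorname{Var}\bigl((B_*V-\eta_*)^\top F\bigr)\lesssim\beta^4d.$$
In addition, $\mathbb E(\nabla\psi^\top F)^2\le\mathbb E\|F\|_\infty^2\lesssim\beta^2\sqrt d$. Cauchy–Schwarz now proves (13).

*Step 6: conclusion of (b).* Let $\Pi$ and $\Pi'$ be independent and uniform. Jensen's inequality and the exponential-family form give
$$\operatorname{KL}(\bar P_\sigma\|P_0^n)\le\log\int\Bigl(\frac{d\bar P_\sigma}{dP_0^n}\Bigr)^2dP_0^n=\log\mathbb E\,e^{n(\Psi(\vartheta+\vartheta')-\Psi(\vartheta)-\Psi(\vartheta')+\Psi(0))}.$$
The second difference of $\Psi$ is the integral of the covariance in (13) over $(\lambda,\lambda')\in[0,1]^2$.

We have $\frac n2\operatorname{tr}(BB')=\frac12(\log d)\langle\Pi,\Pi'\rangle$. The overlap $\langle\Pi,\Pi'\rangle$ is a sum of $\kappa^2$ independent copies of the number $X$ of fixed points of a uniform permutation. Since $\mathbb E\binom Xm\le1/m!$, we have $\mathbb E\,d^{X/2}\le e^{\sqrt d}$. Using $n\beta^2=\frac12\kappa^2\log d$, we conclude that
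$$\frac{\operatorname{KL}(\bar P_\sigma\|P_0^n)}d\lesssim\frac{\kappa^2}{\sqrt d}+\kappa^2(\log d)\bigl(\beta+d^{-1/4}\bigr)\lesssim C_*^{-1/2}+d^{-1/36}\log d.$$
Because $d\ge D^9\ge C_*^9$, the right-hand side is as small as required when $C_*$ is large. ∎

### B.9 Proof of Corollary 2

The laws of one group under $P'$ and under $P$ differ in total variation by at most $H\sqrt{n/G}\le1/10$. By Corollary 1, each group estimate therefore lies within Frobenius distance $\Delta$ of $\Theta$ with probability at least $4/5$, where $\Delta^2\asymp KM^2sG\log d/n$.

By Hoeffding's inequality, more than half of the estimates do so with probability at least $1-e^{-G/6}$. On that event, the selected ball has radius at most $2\Delta$ and contains one of these estimates. Hence $\|\tilde\Theta-\Theta\|_F\le3\Delta$. ∎
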